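\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{State Evolution of Approximate Survey Propagation\\ Jointly with a Glassy Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate survey propagation (ASP) was proposed by Antenucci, Krzakala, Urbani and Zdeborov\'a to estimate the marginals of a mismatched, glassy posterior. Their state evolution theorem describes the iterates together with the ground truth, but does not relate them to the posterior. For rank-one matrix estimation with Ising variables, we prove a state evolution for the iterates, the ground truth and samples from the posterior together. It holds at all true and assumed noise levels, with no assumption on the pattern of replica symmetry breaking (RSB). It covers ASP at every value of the Parisi parameter. We then give a full-RSB version of ASP whose state evolution converges to the Parisi solution from any positive initial overlap, whenever the posterior is correlated with the signal. We prove that its surveys are the true conditional laws of the posterior spins, and that no Lipschitz algorithm comes closer to the posterior mean.
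\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and main results}

When the model used for inference differs from the one that produced the data, the posterior can break replica symmetry. Antenucci, Krzakala, Urbani and Zdeborov\'a \cite{AKUZ} designed ASP for this situation. Their main result, Theorem 2 of \cite{AKUZ}, gives the limit of
\[
\frac1N\sum_i\psi(x^0_i,T^t_i),
\]
where $x^0$ is the signal and $T^t$ is the field computed at iteration $t$. The limit obeys a recursion whose fixed points solve the one-step RSB (1RSB) equations.

The posterior does not appear in that theorem. Moreover, as its authors stress, 1RSB is not the correct description of this posterior. So the theorem does not say how close ASP comes to the marginals it was built to estimate. The effect of further levels of RSB is also left open in \cite{AKUZ}.

We answer both questions. Theorem~\ref{thm:main} gives the limit of
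\[
\frac1N\sum_i\psi(x^0_i,T^1_i,\dots,T^t_i,\sigma^1_i,\dots,\sigma^n_i),
\]
where the replicas $\sigma^a$ are samples from the posterior. The exceptions have exponentially small posterior mass. The theorem of \cite{AKUZ} is the case where $\psi$ ignores the replicas. For $n\le2$ our result is unconditional. For $n\ge3$ it covers all replicas whose overlaps are close to ultrametric.

Theorem~\ref{thm:frsb} deduces the distance between ASP and the posterior mean. The squared distance is a term that no Lipschitz algorithm can remove, plus an explicit excess. A full-RSB version of ASP drives the excess to zero.

\subsection{The rank-one model and the mismatched posterior}

For vectors in $\R^N$ we write $\ip{v}{v'}=N^{-1}\sum_iv_iv'_i$ and $\|v\|^2=\ip vv$. For matrices, $\|\cdot\|$ is the operator norm. The letter $z$ denotes a standard Gaussian variable independent of everything else. ``With high probability'' means with probability tending to one as $N\to\infty$.

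We observe
\[
Y=\frac{x^0(x^0)^\top}{\sqrt N}+\sqrt{\Delta_0N}\,W ,
\]
where $W$ is a GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. The statistician assumes a uniform prior on $\{\pm1\}^N$ and a noise variance $\Delta$. With $\beta=\sqrt{\Delta_0}/\Delta$ and $J=1/\Delta$, the posterior is
\begin{equation}\label{eq:post}
\pi(\sigma)\propto\exp\Big(H(\sigma)+\frac{JN}2\ip{\sigma}{x^0}^2\Big),
\qquad H(\sigma)=\frac{\beta N}2\ip{\sigma}{W\sigma}.
\end{equation}
Here $H$ is the Sherrington--Kirkpatrick (SK) Hamiltonian, with covariance $N\beta^2\ip{\sigma}{\sigma'}^2/2$.

The signal $x^0$ and the initial estimate $\hat x^1$ are deterministic. We assume that the empirical law of $(x^0_i,\hat x^1_i)$ converges in the Wasserstein-2 distance to that of a pair $(X^0,\hat X^1)$, with $0<\E(X^0)^4<\infty$ and $\E(\hat X^1)^2>0$. By conditioning, this includes i.i.d.\ pairs independent of $W$. The planted SK model of \cite{AKUZ} is the case $X^0=\pm1$. In general both the prior and the noise level may be mismatched.

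\subsection{Message passing for the SK model and related work}

State evolution for approximate message passing (AMP) goes back to \cite{Bolt,BM,JM}. It has since been extended, for example, to long horizons \cite{LiWei} and to non-Gaussian matrices \cite{DK}. These results describe the algorithm and not the posterior. A variant of ASP with several RSB levels was proposed in \cite{KVASP}.

The closest earlier result is due to Chen and Tang \cite{CT}. For the SK model in a field, they derive a recursion for the overlap between Bolthausen's iterates and the Gibbs mean, and they deduce that the iterates converge to this mean. They assume that the overlap of two replicas concentrates, which is replica symmetry. Recent work on sampling \cite{Li} also stays in that phase. Our equation \eqref{eq:C} extends the recursion of \cite{CT} to all temperatures.

In the RSB phase, Montanari \cite{Mon} built denoisers from the Parisi equation in order to optimize. Sellke \cite{Sel} added a first phase that uses the zero-temperature analogue of our denoiser $\eta_*$. He proved that it produces approximate solutions of the generalized TAP equations, and he interpreted them heuristically as the root of the ultrametric tree. The choice of denoiser is his. What we add is the proof, at positive temperature, that it describes the Gibbs measure, together with global convergence in the planted model.

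On the static side, the free energy of \eqref{eq:post} is known \cite{ChenF,CCM,GKKZ,CI}. The branching description of local fields is due to M\'ezard and Virasoro \cite{MV}, and was proved for generic models in \cite{AJ}. The overlap structure of the SK model in a fixed field was determined in \cite{AL}. These works do not describe the joint law of replicas and an algorithm.

Our proof combines several known ideas. Bolthausen \cite{Morita} estimated a partition function conditionally on AMP iterates at high temperature, and Celentano \cite{Cel} applied a Gaussian comparison after the same conditioning. We apply Guerra's interpolation \cite{Gue} instead. We use it in a form for several replicas \cite{Tal,PT}, with a shifted covariance as in \cite{CPS}. We also need disorder chaos \cite{ChenC}, whose use against stable algorithms we take from \cite{EMS}.

\section{ASP and the Parisi solution}

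\subsection{Reminder of ASP and its state evolution}

Let $\eta_1,\eta_2,\dots$ be non-constant functions on $\R$ such that $\eta_t$ and $\eta_t'$ are Lipschitz. We study the iteration
\begin{equation}\label{eq:amp}
T^t=\frac{Y\hat x^t}{\Delta\sqrt N}-\beta^2b_t\,\hat x^{t-1},\qquad
\hat x^{t+1}=\eta_t(T^t),\qquad
b_{t+1}=\frac1N\sum_i\eta_t'(T^t_i),
\end{equation}
with no memory term at $t=1$. This is the form in which ASP is analyzed in \cite{AKUZ}. For Ising variables and Parisi parameter $s$, ASP uses
\begin{equation}\label{eq:asp}
\eta_t(T)=\frac1s\,\partial_T\log\E\big(2\cosh(T+\sqrt{V_t}\,z)\big)^s ,
\end{equation}
where the numbers $V_t\ge0$ come from the 1RSB recursion. Our analysis applies to all denoisers as above.

State evolution defines a centered Gaussian sequence $(Z^t)$, independent of $(X^0,\hat X^1)$, by
\begin{equation}\label{eq:se}
\E Z^tZ^\tau=\E\hat X^t\hat X^\tau,\quad M^t=\E X^0\hat X^t,\quad
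\sT^t=JM^tX^0+\beta Z^t,\quad \hat X^{t+1}=\eta_t(\sT^t).
\end{equation}
We put $Q^t=\E(\hat X^t)^2$, $\bar b_1=0$ and $\bar b_{t+1}=\E\eta_t'(\sT^t)$. Consider also the iteration with deterministic coefficients
\begin{equation}\label{eq:aux}
y^0=0,\quad y^1=\hat x^1,\quad g^t=Wy^t-\beta\bar b_ty^{t-1},\quad
\bar T^t=JM^tx^0+\beta g^t,\quad y^{t+1}=\eta_t(\bar T^t).
\end{equation}
We use the known state evolution theorem in the following form \cite{JM,DAM,FVRS}. For fixed $t$, the empirical law of $(x^0_i,\hat x^1_i,g^1_i,\dots,g^t_i)$ converges in Wasserstein-2 distance, in probability, to that of $(X^0,\hat X^1,Z^1,\dots,Z^t)$. Also $\|T^t-\bar T^t\|\to0$ in probability.

The matrix $\Sigma=(\E\hat X^\tau\hat X^{\tau'})_{\tau,\tau'\le t}$ is invertible for every $t$. This is assumed for $t=1$. If it holds for $t$, then $Z^t$ has positive variance given $(X^0,\hat X^1,Z^1,\dots,Z^{t-1})$. Since $\eta_t$ is not constant, $\hat X^{t+1}$ is not a function of these variables, whereas $\hat X^1,\dots,\hat X^t$ are.

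\subsection{The Parisi solution of the mismatched model}

Let $\mu$ be a probability measure on $[0,1]$ and $m(q)=\mu([0,q])$. Let $\Phi$ solve
\[
\partial_q\Phi+\frac{\beta^2}2\Big(\partial_x^2\Phi+m(q)(\partial_x\Phi)^2\Big)=0,\qquad \Phi(1,x)=\log2\cosh x ,
\]
and let $u=\partial_x\Phi$. The associated diffusion is
\begin{equation}\label{eq:sde}
dL_q=\beta^2m(q)\,u(q,L_q)\,dq+\beta\,dB_q ,
\end{equation}
and $u(q,L_q)$ is a martingale. Set
\[
\cP(\mu,h)=\E\Phi(0,hX^0)-\frac{\beta^2}2\int_0^1q\,m(q)\,dq,\qquad \cP(h)=\min_\mu\cP(\mu,h).
\]
Let $\pi_h(\sigma)=\mathcal Z(h)^{-1}\exp(H(\sigma)+hN\ip\sigma{x^0})$ be the SK measure in the field $hx^0$. We use three known facts.
\begin{itemize}
\item[(F1)] The function $u$ is odd in $x$, with $|u|\le1$ and $0<\partial_xu\le1$. Its $x$-derivatives are bounded and continuous, and It\^o's formula applies to them and to $\Phi$. Both $\Phi$ and $u$ converge uniformly when $\mu$ converges weakly \cite{AC,JT}.
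\item[(F2)] The minimizer of $\cP(\cdot,h)$ is unique. The function $\cP$ is differentiable, and $\cP'(h)=\E X^0u(0,hX^0)$ with $u$ taken at the minimizer (\cite{AC} and \cite[Prop.~8]{CCM}).
\item[(F3)] $N^{-1}\log\mathcal Z(h)\to\cP(h)$ in probability. This is the Parisi formula \cite{Tal,Pan}, stated for i.i.d.\ fields in \cite[Eq.~(9)]{CCM}. Replacing $x^0$ by a suitably ordered i.i.d.\ sample changes the Hamiltonian by $o(N)$.
\end{itemize}

\begin{lemma}\label{lem:scalar}
\begin{itemize}
\item[(a)] For every $\mu$ and $q$, the ratio $u(q,x)/x$ is strictly decreasing in $x>0$.
\item[(b)] The even function $M\mapsto\cP(JM)-JM^2/2$ has a unique maximizer $M_*$ in $[0,\infty)$.
\end{itemize}
From now on let $h=JM_*$, let $\mu$ minimize $\cP(\cdot,h)$, and let $q_0=\min\operatorname{supp}\mu$. Put $\eta_*=u(q_0,\cdot)$ and $\sT_*=hX^0+\beta Z_*$, where $Z_*\sim\mathcal N(0,q_0)$ is independent of $X^0$.
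\begin{itemize}
\item[(c)] We have $q_0<1$ and
\begin{equation}\label{eq:fp}
\E X^0\eta_*(\sT_*)=M_*,\qquad \E\eta_*(\sT_*)^2=q_0,\qquad \beta^2\,\E\eta_*'(\sT_*)^2\le1 .
\end{equation}
\item[(d)] For $|c|\le q_0$ let $\Theta(c)=\E\,\eta_*(hX^0+\beta Z)\,\eta_*(hX^0+\beta Z')$, where $(Z,Z')$ is centered Gaussian, independent of $X^0$, with variances $q_0$ and covariance $c$. Then $\Theta$ is continuous and increasing, $\Theta(q_0)=q_0$, and $\Theta(c)>c$ for $c<q_0$. Finally, $q_0=0$ if and only if $h=0$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:scalar}. Since $m=0$ on $[0,q_0)$, we also have
\begin{equation}\label{eq:heat}
u(r,x)=\E\,\eta_*\big(x+\beta\sqrt{q_0-r}\,z\big),\qquad \Phi(0,x)=\E\,\Phi(r,x+\beta\sqrt r\,z),\qquad 0\le r\le q_0 .
\end{equation}

The posterior is invariant under $\sigma\to-\sigma$. If $M_*>0$, we remove this symmetry by letting $\pi_+$ be $\pi$ conditioned on $\ip\sigma{x^0}\ge0$. If $M_*=0$, we set $\pi_+=\pi$.

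\section{State evolution with posterior replicas}

\subsection{The extended state evolution equations}

We add one index to \eqref{eq:se}. Put $\hat X_*=\eta_*(\sT_*)$. Let $(Z_*,Z^1,Z^2,\dots)$ be centered Gaussian and independent of $(X^0,\hat X^1)$, with covariance equal to the Gram matrix of $(\hat X_*,\hat X^1,\hat X^2,\dots)$. This inductive definition is consistent because $\E\hat X_*^2=q_0$. The only new order parameter is $C^t=\E Z_*Z^t$. It obeys
\begin{equation}\label{eq:C}
C^1=\E\big[u(0,hX^0)\hat X^1\big],\qquad
C^{t+1}=\E\big[\eta_*(hX^0+\beta Z_*)\,\eta_t(JM^tX^0+\beta Z^t)\big].
\end{equation}

Call a symmetric $n\times n$ matrix $R$ \emph{admissible} if $R_{aa}=1$, $R_{ab}\in[q_0,1]$ and $R_{ab}\ge\min(R_{ac},R_{bc})$ for all $a,b,c$. For such $R$, take Brownian motions $B^1,\dots,B^n$ on $[q_0,1]$ that branch along the tree defined by $R$. Thus $B^a$ and $B^b$ agree until time $R_{ab}$, and distinct branches have independent increments. Let $L^a$ solve \eqref{eq:sde} with noise $B^a$ and $L^a_{q_0}=T$. Then draw independent spins with means $\tanh L^a_1$.

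We call the law of these spins the \emph{survey} $\nu_R(\cdot\,|\,T)$. Each spin has mean $\eta_*(T)$. By Gronwall's lemma the survey is Lipschitz in $T$, uniformly in $R$. It is also continuous in $R$, because the law of $(B^a)$ is continuous in $R$ and $L^a$ is a continuous function of $B^a$.

\subsection{The rigorous statement}

A set $\mathcal A\subset(\{\pm1\}^N)^n$, which may depend on $W$, is \emph{negligible} for $\pi_+$ if there is $c>0$ such that $\pi_+^{\otimes n}(\mathcal A)\le e^{-cN}$ with high probability. We use the word in the same way for other measures. Finite unions of negligible sets are negligible. Write
\[
\omega_i=(x^0_i,\hat x^1_i,T^1_i,\dots,T^t_i),\qquad \Omega=(X^0,\hat X^1,\sT^1,\dots,\sT^t),\qquad \underline\sigma_i=(\sigma_i^1,\dots,\sigma_i^n).
\]

\begin{theorem}[State evolution with posterior replicas]\label{thm:main}
Let $\Delta,\Delta_0>0$ be arbitrary, and fix $t,n\ge1$. Let $\psi:\R^{t+2}\times\{\pm1\}^n\to\R$ be continuous with at most quadratic growth. For admissible $R$ put
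\[
\Psi(R)=\E\sum_{\underline\sigma\in\{\pm1\}^n}\psi(\Omega,\underline\sigma)\,\nu_R(\underline\sigma\,|\,\sT_*).
\]
For every $\eps>0$ there are $\delta>0$ and a set, negligible for $\pi_+$, outside which the following holds for every admissible $R$:
\[
\max_{a,b}|\ip{\sigma^a}{\sigma^b}-R_{ab}|\le\delta
\quad\Longrightarrow\quad
\Big|\frac1N\sum_i\psi(\omega_i,\underline\sigma_i)-\Psi(R)\Big|\le\eps .
\]
If $M_*>0$, the set $\{\ip{\sigma^1}{\sigma^2}\le q_0-\eps\}$ is also negligible for $\pi_+$.
\end{theorem}

For $n=1$ the condition on overlaps is empty. In particular $\ip\sigma{\hat x^t}$ concentrates at $C^t$, even when the overlap of two replicas fluctuates. For $n=2$ and $M_*>0$, the last assertion shows that all but a negligible set of pairs are covered. For $n=2$ and $M_*=0$ we have $q_0=0$, and negative overlaps are covered by flipping one replica.

The proof conditions on the iterates and sorts configurations by the squared length $r$ of their projection on the span of the iterates. Disorder chaos excludes $r>q_0$. For $r\le q_0$, an interpolation bound on the restricted free energy equals the full Parisi value. Any further constraint that lowers this bound therefore defines a negligible set.

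\subsection{Proof of the state evolution}

\subsubsection{Reduction to an external field}

\begin{lemma}\label{lem:red}
A set that is negligible for $\pi_h$ is negligible for $\pi_+$.
\end{lemma}

\begin{proof}
For every $M$ we have $\ip\sigma{x^0}^2=2M\ip\sigma{x^0}-M^2+(\ip\sigma{x^0}-M)^2$. Hence the normalization of \eqref{eq:post} is at least $e^{-JNM_*^2/2}\mathcal Z(h)$. If $|\ip\sigma{x^0}-M|\le\delta$, it follows that
\[
\pi_+(\sigma)\le2\pi(\sigma)\le2e^{JN\delta^2/2}\,\frac{e^{-JNM^2/2}\mathcal Z(JM)}{e^{-JNM_*^2/2}\mathcal Z(h)}\,\pi_{JM}(\sigma).
\]
Apply this on a fine finite grid of values of $M$. By (F3) and Lemma~\ref{lem:scalar}(b), the set $\{|\ip\sigma{x^0}-M_*|>\delta\}$ is negligible for $\pi_+$, for every $\delta>0$. Off this set, $\pi_+\le2e^{JN\delta^2/2}\pi_h$. Given the exponent $c$ of a negligible set for $\pi_h$, choose $\delta$ with $nJ\delta^2<c$.
\end{proof}

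In the rest of the proof, ``negligible'' refers to $\pi_h$.

\subsubsection{An interpolation bound with a test function}

A \emph{scheme} for $n$ replicas consists of:
\begin{itemize}
\item a number $r\in[0,1]$ and a symmetric $n\times n$ matrix $w$ with entries in $[0,1]$;
\item symmetric matrices $R^0=r\one\one^\top,R^1,\dots,R^\ell=R$, such that each entrywise product $w\circ(R^k-R^{k-1})$ is positive semidefinite and $\theta_k=\sum_{ab}w_{ab}(R^k_{ab})^2$ is non-decreasing in $k$;
\item exponents $0\le\zeta_1\le\dots\le\zeta_\ell\le1$.
\end{itemize}
Let $z_k\sim\mathcal N(0,\beta^2w\circ(R^k-R^{k-1}))$. For $x\in\R^n$ define
\begin{equation}\label{eq:rec}
F_\ell(x)=\sum_a\log2\cosh x_a,\qquad F_{k-1}(x)=\frac1{\zeta_k}\log\E\,e^{\zeta_kF_k(x+z_k)},
\end{equation}
with a plain expectation when $\zeta_k=0$. Consider the Markov chain whose $k$-th step from $x$ is $z_k$, reweighted by $e^{\zeta_k(F_k(x+z_k)-F_{k-1}(x))}$. Start it at $f\one$, where $f\in\R$. At its endpoint $x$, draw independent spins with means $\tanh x_a$. Call their law $\nu(\cdot\,|\,f)$.

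\begin{lemma}\label{lem:guerra}
Fix a scheme, numbers $f_1,\dots,f_N$, functions $\psi_i:\{\pm1\}^n\to[-1,1]$, and numbers $\eps\ge0$ and $\delta\in(0,1)$. Let $\mathcal A\ne\emptyset$ be a deterministic set on which
\[
\max_{a,b}|\ip{\sigma^a}{\sigma^b}-R_{ab}|\le\delta,\qquad
\frac1N\sum_i\big[\psi_i(\underline\sigma_i)-\nu(\psi_i\,|\,f_i)\big]\ge\eps .
\]
Let $\mathcal H$ be a centered Gaussian process on $\mathcal A$ whose covariance is within $N\delta$ of $\frac{N\beta^2}2\sum_{ab}w_{ab}(\ip{\sigma^a}{\sigma'^b}-r)^2$. Then
\begin{equation}\label{eq:guerra}
\frac1N\E\log\sum_{\mathcal A}e^{\mathcal H+\sum_{i,a}f_i\sigma^a_i}
\le\frac1N\sum_iF_0(f_i\one)-\frac{\beta^2}4\sum_k\zeta_k(\theta_k-\theta_{k-1})-\frac{\eps^2}2+(1+n^2\beta^2)\delta .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:guerra}. By Gaussian concentration, the normalized logarithm in \eqref{eq:guerra} is within $o(1)$ of its mean with high probability.

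To build schemes we replace $\mu$ by a finitely supported measure $\tilde\mu$ on $[q_0,1]$, and we mark the resulting objects with a tilde. As $\tilde\mu\to\mu$ weakly, (F1) and Gronwall's lemma give $\cP(\tilde\mu,h)\to\cP(h)$, and $\tilde u\to u$ and $\tilde\nu_R\to\nu_R$ uniformly.

The next lemma is due to Chen \cite{ChenC} for (a) and to Talagrand \cite{Tal} for (b), under other assumptions on the field. Appendix~\ref{app:overlap} proves it in our setting.

\begin{lemma}\label{lem:overlap}
Let $\eps>0$.
\begin{itemize}
\item[(a)] Let $W^1,W^2$ be jointly Gaussian GOE matrices with entrywise correlation $\rho\in(0,1)$. Then $\{\ip{\sigma^1}{\sigma^2}\ge q_0+\eps\}$ is negligible for the product of the two measures $\pi_h$ built from $W^1$ and $W^2$.
\item[(b)] If $h>0$, then $\{\ip{\sigma^1}{\sigma^2}\le q_0-\eps\}$ is negligible for $\pi_h$.
\end{itemize}
\end{lemma}

\subsubsection{Correlation of a replica with a Lipschitz function of the noise}

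\begin{lemma}\label{lem:stable}
Let $v(W)\in\R^N$ satisfy $\|v\|\le1$ and $\|v(W)-v(W')\|\le K\|W-W'\|$ on $\{\|W\|\le3\}$, with $K$ independent of $N$. Then $\{\ip\sigma v\ge\sqrt{q_0}+4\eps\}$ is negligible for every $\eps>0$.
\end{lemma}

\begin{proof}
We have $\|W\|\le3$ with high probability. After composing with the $2$-Lipschitz map $W\mapsto W/\max(1,\|W\|/3)$, we may assume that $v$ is globally Lipschitz.

For $j=1,2$ let $W^j=\sqrt\rho\,W+\sqrt{1-\rho}\,U^j$, where $U^1,U^2$ are independent copies of $W$. Choose $\rho<1$ such that $\E\|v(W^1)-v(W)\|\le\eps$ for large $N$. Let $c$ be the exponent given by Lemma~\ref{lem:overlap}(a) with $\eps^2$ in place of $\eps$, and put $\kappa=c/8$.

Tilt $\pi_h$ by $e^{\kappa N\ip\sigma v}$, and let $\bar\sigma_\kappa(W)$ be the mean of the tilted measure. Its density with respect to $\pi_h$ is at most $e^{2\kappa N}$. So the set in Lemma~\ref{lem:overlap}(a) remains negligible for the product of the two tilted measures. Since $W^1$ and $W^2$ are i.i.d.\ given $W$,
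\[
\E\big\|\E[\bar\sigma_\kappa(W^1)\,|\,W]\big\|^2=\E\ip{\bar\sigma_\kappa(W^1)}{\bar\sigma_\kappa(W^2)}\le q_0+\eps^2+o(1).
\]
By the Cauchy--Schwarz inequality,
\[
\E\ip{\bar\sigma_\kappa(W^1)}{v(W^1)}\le\eps+\E\ip{\bar\sigma_\kappa(W^1)}{v(W)}\le\sqrt{q_0}+2\eps+o(1).
\]
Let $\Lambda(W)=N^{-1}\log\pi_h(e^{\kappa N\ip\sigma v})$. Convexity in $\kappa$ gives $\Lambda\le\kappa\ip{\bar\sigma_\kappa}v$. The function $\Lambda$ is Lipschitz in the operator norm, hence in the Frobenius norm, uniformly in $N$. Gaussian concentration gives $\Lambda\le\kappa(\sqrt{q_0}+3\eps)$ with high probability. By Markov's inequality, the set in the statement then has mass at most $e^{-\kappa\eps N}$.
\end{proof}

\subsubsection{Conditioning on the iterates}

Let $\bar\omega_i$ be $\omega_i$ with $\bar T^\tau$ in place of $T^\tau$. For $c\in\R^t$ define
\begin{gather*}
\cW(c,\delta)=\{\sigma:\ |\ip\sigma{y^\tau}-c_\tau|\le\delta\text{ for all }\tau\le t\},\\
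\lambda=\Sigma^{-1}c,\qquad r=c^\top\Sigma^{-1}c,\qquad y_c=\sum_\tau\lambda_\tau y^\tau,\qquad g_c=\sum_\tau\lambda_\tau g^\tau .
\end{gather*}
If $r\le q_0$, put $Z_c=\sum_\tau\lambda_\tau Z^\tau+\sqrt{q_0-r}\,z$. Then $\E Z_c^2=q_0$ and $\E Z_cZ^\tau=c_\tau$. Let $\Psi_c(R)$ be defined like $\Psi(R)$, with $Z_c$ in place of $Z_*$.

\begin{lemma}\label{lem:cond}
\begin{itemize}
\item[(a)] If $r>q_0$, then $\cW(c,\delta)$ is negligible for small $\delta$.
\item[(b)] Let $r\le q_0$, let $R$ be admissible, and let $\psi$ and $\eps$ be as in Theorem~\ref{thm:main}. For small $\delta$, the set of $(\sigma^1,\dots,\sigma^n)\in\cW(c,\delta)^n$ such that
\[
\max_{a,b}|\ip{\sigma^a}{\sigma^b}-R_{ab}|\le\delta\quad\text{and}\quad
\Big|\frac1N\sum_i\psi(\bar\omega_i,\underline\sigma_i)-\Psi_c(R)\Big|>\eps
\]
is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
The estimates below hold with high probability, uniformly on $\cW(c,\delta)$. The constants in $O(\delta)$ do not depend on $N$, $\delta$ or $\tilde\mu$.

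(a) By induction on \eqref{eq:aux}, each $y^\tau$ is bounded and Lipschitz on $\{\|W\|\le3\}$, uniformly in $N$. So Lemma~\ref{lem:stable} applies to $v=y_c/\max(\|y_c\|,\sqrt r)$. Since $\|y_c\|^2\to r$, we have $\ip\sigma v=\sqrt r+O(\delta)$ on $\cW(c,\delta)$.

(b) By Wasserstein-2 convergence, sites with large $|\bar\omega_i|$ contribute little, whatever the spins are. After truncating and rescaling we may assume $|\psi|\le1$. Changing the sign of $\psi$ if needed, it suffices to treat the set $\mathcal A$ on which the average exceeds $\Psi_c(R)+\eps$.

\emph{Step 1: the Hamiltonian on $\cW(c,\delta)$.} Let $\Pi$ be the orthogonal projection on the span of $y^1,\dots,y^t$, and let $\sigma_\perp=\sigma-\Pi\sigma$. The Gram matrix of the $y^\tau$ tends to $\Sigma$, so $\|\Pi\sigma-y_c\|=O(\delta)$. By \eqref{eq:aux} we have $Wy_c=g_c+y'$, where $y'=\beta\sum_\tau\lambda_\tau\bar b_\tau y^{\tau-1}$ lies in the span. Therefore
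\begin{align*}
\ip\sigma{W\sigma}-\ip{\sigma_\perp}{W\sigma_\perp}
&=2\ip\sigma{W\Pi\sigma}-\ip{\Pi\sigma}{W\Pi\sigma}\\
&=2\ip\sigma{g_c}+\ip{y_c}{y'}-\ip{y_c}{g_c}+O(\delta).
\end{align*}
Gaussian integration by parts gives $\E\hat X^\tau Z^{\tau'}=\beta\bar b_\tau\Sigma_{\tau-1,\tau'}$, where both sides are zero for $\tau=1$. Thus $\ip{y_c}{g_c}$ and $\ip{y_c}{y'}$ have the same limit. With $f=hx^0+\beta g_c$ we obtain
\begin{equation}\label{eq:ham}
H(\sigma)+hN\ip\sigma{x^0}=H(\sigma_\perp)+\sum_if_i\sigma_i+O(N\delta).
\end{equation}

Now condition on $g^1,\dots,g^t$. This reveals $Wy^1,\dots,Wy^t$ in turn, and each $y^\tau$ is determined by what was revealed before. Hence $(I-\Pi)W(I-\Pi)$ is conditionally distributed as $(I-\Pi)U(I-\Pi)$, with $U$ an independent GOE matrix \cite{Bolt}. The set $\mathcal A$ and the vector $f$ are now fixed. The process $\mathcal H=\sum_aH(\sigma^a_\perp)$ is centered Gaussian, with covariance
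\[
\frac{N\beta^2}2\sum_{ab}\ip{\sigma^a_\perp}{\sigma'^b_\perp}^2=\frac{N\beta^2}2\sum_{ab}\big(\ip{\sigma^a}{\sigma'^b}-r\big)^2+O(N\delta).
\]
So Lemma~\ref{lem:guerra} applies conditionally, with all $w_{ab}=1$ and with $O(\delta)$ in place of $\delta$.

\emph{Step 2: a scheme that attains the Parisi value.} Take a grid $r=p_0<\dots<p_d=1$ containing $q_0$, the entries of $R$ and the atoms of $\tilde\mu$. For each $j\ge1$, the relation $R_{ab}>p_{j-1}$ is an equivalence relation on the replicas. For each of its classes $I$, introduce a step $(j,I)$ with
\[
\text{increment }(p_j-p_{j-1})\one_I\one_I^\top\qquad\text{and exponent }\tilde m(p_{j-1})/|I| .
\]
Order the steps by exponent, and break ties by $j$. Classes shrink and $\tilde m$ does not decrease as $j$ grows. So the steps that involve a given replica occur in the order of $j$. Step $(j,I)$ therefore raises all entries in $I\times I$ from $p_{j-1}$ to $p_j$. This is a scheme ending at $R$, and
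\[
\frac{\beta^2}4\sum_k\zeta_k(\theta_k-\theta_{k-1})=\frac{\beta^2}4\sum_{j,I}\frac{\tilde m(p_{j-1})}{|I|}\,|I|^2(p_j^2-p_{j-1}^2)=\frac{n\beta^2}2\int_0^1q\,\tilde m(q)\,dq .
\]
The integral may start at $0$ because $\tilde m=0$ on $[0,r)$. This is where $r\le q_0$ is needed.

We claim that $F_k(x)=\sum_a\tilde\Phi(R^k_{aa},x_a)$ at every $x$ reachable in $k$ steps from a multiple of $\one$. This holds for $k=\ell$. Before step $(j,I)$, all replicas in $I$ have received the same increments, so they share a value $x_I$. Write $\tilde m=\tilde m(p_{j-1})$. The Cole--Hopf formula gives
\[
\frac{|I|}{\tilde m}\log\E\exp\Big(\frac{\tilde m}{|I|}\,|I|\,\tilde\Phi\big(p_j,x_I+\beta\sqrt{p_j-p_{j-1}}\,z\big)\Big)=|I|\,\tilde\Phi(p_{j-1},x_I),
\]
and the claim follows by backward induction.

The weight of this step is $\exp\big(\tilde m[\tilde\Phi(p_j,\cdot)-\tilde\Phi(p_{j-1},x_I)]\big)$. By Girsanov's theorem, it turns the Gaussian kernel into the transition kernel of \eqref{eq:sde} for $\tilde\mu$. On $[r,q_0)$ there is no drift and no branching. Consequently
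\[
F_0(f_i\one)=n\tilde\Phi(r,f_i),\qquad \nu(\cdot\,|\,f_i)=\E\,\tilde\nu_R\big(\cdot\,\big|\,f_i+\beta\sqrt{q_0-r}\,z\big).
\]

\emph{Step 3: conclusion.} The empirical law of $(\bar\omega_i,f_i)$ tends to that of $(\Omega,\,hX^0+\beta\sum_\tau\lambda_\tau Z^\tau)$, and $\sum_\tau\lambda_\tau Z^\tau$ has variance $r$. By \eqref{eq:heat} for $\tilde\mu$, the first two terms on the right of \eqref{eq:guerra} together tend to $n\cP(\tilde\mu,h)$.

Take $\psi_i=\psi(\bar\omega_i,\cdot)$. Choose $\tilde\mu$ so close to $\mu$ that $n\cP(\tilde\mu,h)\le n\cP(h)+\eps^2/16$ and that the limit of $N^{-1}\sum_i\nu(\psi_i\,|\,f_i)$ is within $\eps/4$ of $\Psi_c(R)$. Then Lemma~\ref{lem:guerra} holds with $\eps/2$ in place of $\eps$. Together with \eqref{eq:ham}, Gaussian concentration and (F3), it gives
\[
\frac1N\log\pi_h^{\otimes n}(\mathcal A)\le\frac{\eps^2}{16}-\frac{\eps^2}8+O(\delta)
\]
with high probability. The right side is negative for small $\delta$.
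\end{proof}

\subsubsection{Closing the equations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:red} we may work with $\pi_h$. The last assertion is then Lemma~\ref{lem:overlap}(b). We may also replace $\omega_i$ by $\bar\omega_i$. Indeed $\|T^\tau-\bar T^\tau\|\to0$ and the empirical laws converge in Wasserstein-2 distance, so the average of $\psi$ changes by $o(1)$, uniformly in the spins.

We first locate the overlaps of a replica with the iterates. Let $c\in\R^t$ have $r\le q_0$. For $\tau\le t$, the entry $y^\tau_i$ is a Lipschitz function of $\bar\omega_i$. Apply Lemma~\ref{lem:cond}(b) with $n=1$ and $\psi(\bar\omega_i,\sigma_i)=y^\tau_i\sigma_i$. It shows that $\cW(c,\delta)$ is negligible for small $\delta$, unless
\[
c_\tau=\E\big[\eta_*(hX^0+\beta Z_c)\,\hat X^\tau\big]\qquad\text{for all }\tau\le t .
\]
For $\tau=1$ the right side is $C^1$, by \eqref{eq:heat}. For $\tau>1$ it depends on $c$ only through $c_{\tau-1}=\E Z_cZ^{\tau-1}$, in the same way as in \eqref{eq:C}. So these equations force $c=C:=(C^1,\dots,C^t)$.

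Together with Lemma~\ref{lem:cond}(a), this shows that every $c\ne C$ has a negligible set $\cW(c,\delta)$. With high probability, the vector $(\ip\sigma{y^\tau})_{\tau\le t}$ lies in a fixed compact set for all $\sigma$. A finite cover shows that the complement of $\cW(C,\delta)$ is negligible for every $\delta>0$.

For $c=C$ we have $r\le q_0$, because the covariance of $(Z_*,Z^1,\dots,Z^t)$ is positive semidefinite. This vector has the same law as $(Z_C,Z^1,\dots,Z^t)$, so $\Psi_C=\Psi$. For each admissible $R$, let $\delta_R$ be given by Lemma~\ref{lem:cond}(b) with $\eps/2$. Decrease it so that $|\Psi(R')-\Psi(R)|\le\eps/2$ for admissible $R'$ within entrywise distance $\delta_R$ of $R$. The admissible matrices form a compact set. Cover it by finitely many balls of radii $\delta_R/2$, and let $\delta$ be the smallest of these radii.
\end{proof}

The argument for $\pi_h$ uses neither the relation $h=JM_*$ nor the values of the constants $M^t$ in \eqref{eq:aux}. Taking $x^0=\one$, $JM^t=h$ and $\eta_t=\tanh$, it gives the same statement for Bolthausen's iteration in the SK model with a uniform field. This is the setting of \cite{CT}, now at every temperature.

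\section{A full-RSB version of ASP}

In this section $M_*>0$, so the posterior is correlated with the signal and $q_0>0$.

\subsection{Definition of the algorithm}

If $\mu$ were $s\delta_{q_0}+(1-s)\delta_{q_1}$, the Cole--Hopf formula would identify $\eta_*$ with the ASP denoiser \eqref{eq:asp} for $V_t=\beta^2(q_1-q_0)$. So $\eta_*$ is the extension of that denoiser to any number of levels, finite or infinite. To obtain convergence from far away, we also rescale the field. We call \emph{full-RSB ASP} the iteration \eqref{eq:amp} with
\begin{equation}\label{eq:frsb}
\eta_t(T)=u(r_t,\gamma_tT),\qquad
\gamma_t=\min\Big(\frac{M_*}{M^t},\sqrt{\frac{q_0}{Q^t}}\Big),\qquad r_t=\gamma_t^2Q^t .
\end{equation}
Its parameters solve scalar problems that do not depend on $N$. Each iteration uses one matrix--vector product.

\subsection{Convergence and distance to the posterior mean}

Let $\bar\sigma$ be the mean of $\pi_+$. This is the marginalization estimator of \cite{AKUZ}, with the global sign fixed. Put $\mathcal E_N=\|\bar\sigma\|^2-q_0$. This random variable does not depend on the algorithm.

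\begin{theorem}[Performance of ASP and of full-RSB ASP]\label{thm:frsb}
Assume $M_*>0$.
\begin{itemize}
\item[(a)] For every iteration \eqref{eq:amp}, and in particular for ASP with any $s$, we have in probability
\[
\|\hat x^t-\bar\sigma\|^2-\mathcal E_N\ \longrightarrow\ D^t:=Q^t-2C^t+q_0=\E(\hat X^t-\hat X_*)^2 .
\]
\item[(b)] For full-RSB ASP with any initialization such that $M^1>0$, as $t\to\infty$,
\[
M^t\to M_*,\qquad Q^t\to q_0,\qquad D^t\to0,\qquad \E(\sT^t-\sT_*)^2\to0 .
\]
\item[(c)] Let $v(W)\in\R^N$ be Lipschitz on $\{\|W\|\le3\}$, uniformly in $N$. It may depend on $x^0$. For every $\eps>0$ we have $\|v-\bar\sigma\|^2\ge\mathcal E_N-\eps$ with high probability.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:main} with $n=1$ gives $\ip{\hat x^t}{\bar\sigma}\to C^t$. Also $\|\hat x^t\|^2\to Q^t$. Expand the square.

(b) Put $h_t=J\gamma_tM^t$. Then $\gamma_t\sT^t=h_tX^0+\beta\gamma_tZ^t$, and $\gamma_tZ^t$ has variance $r_t$. We have $h_t\le h$ and $r_t\le q_0$, with equality in at least one of the two. By \eqref{eq:heat},
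\[
JM^{t+1}=\phi(h_t),\qquad\text{where }\phi(y)=J\,\E X^0u(0,yX^0).
\]
In particular $M^t>0$ for all $t$. By \eqref{eq:fp} we have $\phi(h)=h$. By Lemma~\ref{lem:scalar}(a), $\phi(y)/y$ is strictly decreasing, so $\phi(y)>y$ for $0<y<h$.

Suppose first that $h_t=h$ for some $t$. Then $M^{t+1}=M_*$, and \eqref{eq:heat} gives $Q^{t+1}=\Theta(r_t)\le q_0$. Hence $\gamma_{t+1}=1$, $h_{t+1}=h$ and $r_{t+1}=\Theta(r_t)$. This persists, and $r_t\to q_0$ by Lemma~\ref{lem:scalar}(d).

Suppose instead that $h_t<h$ for all $t$, so that $r_t=q_0$. The function $\eta_*^2$ is even and increasing in $|x|$, and Gaussian convolution preserves this property. Therefore
\[
Q^{t+1}=\E\,\eta_*(h_tX^0+\beta\sqrt{q_0}\,z)^2\le q_0 .
\]
Hence $\gamma_{t+1}=\sqrt{q_0/Q^{t+1}}\ge1$ and $h_{t+1}\ge\phi(h_t)>h_t$. The limit $h_\infty$ satisfies $h_\infty\ge\phi(h_\infty)$, so it equals $h$.

In both cases $(h_t,r_t)\to(h,q_0)$. It follows that $M^t\to M_*$, $Q^t\to q_0$ and $\gamma_t\to1$.

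Now put $d_t=\gamma_tC^t$. The variable $\gamma_tZ^t+\sqrt{q_0-r_t}\,z$ has variance $q_0$ and covariance $d_t$ with $Z_*$. So $|d_t|\le q_0$, and \eqref{eq:C} and \eqref{eq:heat} give $C^{t+1}=\Theta(d_t)+O(h-h_t)$. Thus $d_{t+1}=\Theta(d_t)+o(1)$. Since $\Theta$ is continuous and increasing, $\liminf d_t$ is a fixed point of $\Theta$, and so it equals $q_0$. Hence $C^t\to q_0$ and $D^t\to0$. Finally,
\[
\E(\sT^t-\sT_*)^2=J^2(M^t-M_*)^2\,\E(X^0)^2+\beta^2D^t\to0 .
\]

(c) Let $\delta>0$ and $a=\max(\delta,\|v\|)$. Lemmas~\ref{lem:stable} and~\ref{lem:red}, applied to $v/a$, give $\ip{\bar\sigma}v\le(\sqrt{q_0}+\delta)a$ with high probability. Then
\[
\|v\|^2-2\ip{\bar\sigma}v\ge a^2-\delta^2-2(\sqrt{q_0}+\delta)a\ge-(\sqrt{q_0}+\delta)^2-\delta^2 .
\]
Add $\|\bar\sigma\|^2$ and take $\delta$ small.
\end{proof}

\subsection{Consequences in the glassy phase}

\paragraph{The surveys are exact.}
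The survey is Lipschitz in $T$. By part (b), for full-RSB ASP and $|\psi|\le1$ we may replace $\sT_*$ by $\sT^t$ in $\Psi(R)$, with an error that vanishes as $t\to\infty$, uniformly in $R$ and $\psi$. So, averaged over sites, the law of the replicas at site $i$ given $\omega_i$ is the survey $\nu_R(\cdot\,|\,T^t_i)$ built from the output of the algorithm.

\paragraph{The irreducible error measures RSB.}
Let $X^0$ be centered. Corollary 2 of \cite{CCM} and convexity in $\beta$ give $\E\,\pi^{\otimes2}(\ip{\sigma^1}{\sigma^2}^2)\to\int q^2\,d\mu$, provided the maximizer in Lemma~\ref{lem:scalar}(b) is unique up to sign, as we have shown. Now $\mathcal E_N$ is the $\pi_+^{\otimes2}$-average of $\ip{\sigma^1}{\sigma^2}-q_0$. By Theorem~\ref{thm:main}, this overlap asymptotically lies in $[q_0,1]$. Therefore
\[
\frac12\int(q^2-q_0^2)\,d\mu\le\liminf_N\E\,\mathcal E_N\le\limsup_N\E\,\mathcal E_N\le\frac1{2q_0}\int(q^2-q_0^2)\,d\mu .
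\]
So Lipschitz algorithms can approximate the posterior mean to arbitrary accuracy if and only if $\mu$ is a point mass.

Since $\ip{\bar\sigma}{x^0}\to M_*$, we also have
\[
\|\bar\sigma-x^0\|^2=\E(X^0)^2-2M_*+q_0+\mathcal E_N+o(1).
\]
The first three terms are the limiting mean-squared error of full-RSB ASP. Under RSB, the algorithm therefore estimates the signal strictly better, on average, than the exact posterior mean does.

\paragraph{RSB does occur with $M_*>0$.}
Take $X^0=\pm1$ and $\Delta_0<1/4$. We have $\cP(J)\ge J$ and $\cP(h)\le\log2+\beta+h$. Comparing $M_*$ with $M=1$ gives $M_*\ge1/2-\sqrt{\Delta_0}-\Delta\log2$. As $\Delta\to0$, the number $q_0\ge M_*^2$ stays bounded away from zero, and $h/\beta\le\Delta_0^{-1/2}$. If $\mu$ were a point mass, then $\eta_*=\tanh$, and $\beta^2\E\eta_*'(\sT_*)^2$ would be of order $\beta$. This contradicts \eqref{eq:fp} for small $\Delta$.

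\section{Conclusions and open questions}

One additional order parameter, $C^t$, extends the state evolution of ASP to samples from the posterior, throughout the phase diagram. The extension gives the distance from ASP to the posterior mean for every $s$. It also shows what further levels of RSB achieve: they remove the excess $D^t$, and no Lipschitz method can do more.

Several questions remain. We have not proved that the overlaps of \eqref{eq:post} are ultrametric, so for $n\ge3$ Theorem~\ref{thm:main} applies only on that event. Our posterior uses the Ising prior and the noise is Gaussian. For sparse assumed priors, first-order transitions may prevent global convergence. As in the theorem of \cite{AKUZ}, the initialization is independent of the noise, and $N\to\infty$ is taken before $t\to\infty$. Finally, the parameters in \eqref{eq:frsb} depend on $\Delta_0$ and on the law of $(X^0,\hat X^1)$. It would be useful to learn them during the iteration.

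\appendix

\section{Properties of the Parisi solution}\label{app:scalar}

We prove Lemma~\ref{lem:scalar}. Parts (c) and (d) follow standard arguments \cite{AC,Bolt,Sel}.

(a) The function $\chi=\partial_x^2u$ satisfies
\[
\partial_q\chi+\frac{\beta^2}2\partial_x^2\chi+\beta^2mu\,\partial_x\chi+3\beta^2m(\partial_xu)\chi=0,\qquad\chi(q,0)=0 .
\]
For $x>0$, the Feynman--Kac formula for \eqref{eq:sde}, started at $L_q=x$ and killed at $0$, gives
\[
\chi(q,x)=\E\Big[e^{3\beta^2\int_q^1m(p)\,\partial_xu(p,L_p)\,dp}\,\tanh''(L_1);\ \min_{[q,1]}L>0\Big]<0 .
\]
So $u(q,\cdot)$ is strictly concave on $[0,\infty)$, and it vanishes at $0$.

(b) By (a), the map $y\mapsto\Phi(0,\sqrt y\,x)$ is strictly concave for $x\ne0$. So $y\mapsto\cP(\mu,\sqrt y)$ is strictly concave for every $\mu$. An attained minimum of strictly concave functions is strictly concave. Thus $\cP(JM)-JM^2/2$ is strictly concave in $M^2$. It is continuous and tends to $-\infty$, because $\cP$ is Lipschitz.

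(c) The first identity follows from (F2), stationarity in $M$ and \eqref{eq:heat}. For the others, start \eqref{eq:sde} at $L_0=hX^0$ and let $\Gamma(q)=\E u(q,L_q)^2$. It\^o's formula gives $\Gamma'(q)=\beta^2\E(\partial_xu(q,L_q))^2$.

Subtract the Parisi equations for $\mu+\eps(\mu'-\mu)$ and for $\mu$, apply the Feynman--Kac formula, and let $\eps\to0$. The derivative of $\cP(\cdot,h)$ in the direction $\mu'-\mu$ is then
\[
\frac{\beta^2}2\int A\,d(\mu'-\mu),\qquad A(p)=\int_p^1(\Gamma(q)-q)\,dq .
\]
It is non-negative for every $\mu'$, so $q_0$ minimizes $A$ on $[0,1]$. Since $A'(1)=1-\Gamma(1)>0$, we have $q_0<1$. Since $A'(0)\le0$, we have $A'(q_0)=0$ and $A''(q_0)\ge0$, even when $q_0=0$. That is, $\Gamma(q_0)=q_0$ and $\Gamma'(q_0)\le1$. These are the remaining two claims, because $L_{q_0}$ has the law of $\sT_*$.

(d) We have $\Theta(q_0)=q_0$ by (c). For $|c|<q_0$, Gaussian integration by parts gives
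\[
\Theta'(c)=\beta^2\,\E\,\eta_*'(hX^0+\beta Z)\,\eta_*'(hX^0+\beta Z')>0 .
\]
The pair $(Z,Z')$ has a positive density and $\eta_*'$ is not constant. So the Cauchy--Schwarz inequality is strict, and \eqref{eq:fp} gives $\Theta'(c)<1$. Hence $\Theta(c)>c$ on $[-q_0,q_0)$.

If $h=0$, then $\Theta(0)=0$ because $\eta_*$ is odd, and this forces $q_0=0$. If $h>0$, then $\sT_*$ is not identically zero, so $q_0=\E\eta_*(\sT_*)^2>0$. \qed

\section{The interpolation bound}\label{app:guerra}

We prove Lemma~\ref{lem:guerra}. By continuity, it is enough to interpolate with $0<\zeta_1<\dots<\zeta_\ell<1$. Let $(v_\alpha)_{\alpha\in\mathbb N^\ell}$ be the Ruelle cascade with these parameters. Let $\alpha\wedge\alpha'$ be the length of the common prefix of $\alpha$ and $\alpha'$.

We use the basic identity for cascades \cite[Sec.~2.3]{Pan}. If $X(\alpha)$ is a function of independent variables attached to the vertices on the path to $\alpha$, identically distributed on each level, then $\E\log\sum_\alpha v_\alpha e^{X(\alpha)}$ is computed from $X$ by the recursion in \eqref{eq:rec}.

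Take independent centered Gaussian processes $z_i(\alpha)\in\R^n$, for $i\le N$, and $y(\alpha)\in\R$. Their covariances are $\beta^2w\circ(R^{\alpha\wedge\alpha'}-R^0)$ and $N\beta^2(\theta_{\alpha\wedge\alpha'}-\theta_0)/2$ respectively. For $\tau\in[0,1]$ let
\begin{multline*}
\varphi(\tau)=\frac1N\E\log\sum_{\alpha}v_\alpha\sum_{\mathcal A}\exp\Big(\sqrt\tau\,\big(\mathcal H+y(\alpha)\big)\\
+\sum_i\Big[\big(\sqrt{1-\tau}\,z_i(\alpha)+f_i\one\big)\cdot\underline\sigma_i+\eps\psi_i(\underline\sigma_i)\Big]\Big).
\end{multline*}
For real numbers $p$ and $p'$ we have $(p-r)^2+p'^2-r^2-2p(p'-r)=(p-p')^2$. So the covariance of $\mathcal H+y$, minus that of $\sum_iz_i\cdot\underline\sigma_i$, is within $N\delta$ of
\[
\frac{N\beta^2}2\sum_{ab}w_{ab}\big(\ip{\sigma^a}{\sigma'^b}-R^{\alpha\wedge\alpha'}_{ab}\big)^2 .
\]
This expression is non-negative, and it is at most $N\beta^2n^2\delta^2/2$ on the diagonal. Gaussian integration by parts gives $\varphi'\le(1+n^2\beta^2)\delta$.

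At $\tau=1$ the sum over $\alpha$ factors out and contributes $\frac{\beta^2}4\sum_k\zeta_k(\theta_k-\theta_{k-1})$. By the constraint on $\mathcal A$, the rest of $\varphi(1)$ is at least the left side of \eqref{eq:guerra} plus $\eps^2+\frac\eps N\sum_i\nu(\psi_i\,|\,f_i)$.

At $\tau=0$ we extend the sum from $\mathcal A$ to all configurations. The sites decouple, and $\varphi(0)\le N^{-1}\sum_iF^\eps_{0,i}(f_i\one)$. Here $F^\kappa_{k,i}$ is given by \eqref{eq:rec} with terminal value $\log\sum_{\underline\sigma}e^{x\cdot\underline\sigma+\kappa\psi_i(\underline\sigma)}$.

Let dots denote derivatives in $\kappa$, and let $\E_k$ be the reweighted expectation at step $k$. Then $\dot F_{k-1}=\E_k\dot F_k$ and $\ddot F_{k-1}=\E_k\ddot F_k+\zeta_k\operatorname{Var}_k\dot F_k$. Since $\zeta_k\le1$,
\[
\ddot F_{k-1}+\dot F_{k-1}^2\le\E_k\big(\ddot F_k+\dot F_k^2\big).
\]
The terminal value of $\ddot F+\dot F^2$ is an average of $\psi_i^2\le1$, so $\ddot F_0\le1$. At $\kappa=0$ we have $\dot F_0=\nu(\psi_i\,|\,f_i)$. Hence $F^\eps_{0,i}\le F_0+\eps\,\nu(\psi_i\,|\,f_i)+\eps^2/2$. Combining the bounds on $\varphi'$, $\varphi(1)$ and $\varphi(0)$ gives \eqref{eq:guerra}. \qed

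\section{Disorder chaos and positivity of the overlap}\label{app:overlap}

We prove Lemma~\ref{lem:overlap}, setting $\rho=1$ in part (b). By compactness it suffices to show that, for each excluded value $p$, the set $\{|\ip{\sigma^1}{\sigma^2}-p|\le\delta\}$ is negligible for some $\delta>0$.

We apply Lemma~\ref{lem:guerra} with $n=2$, $r=0$, $f=hx^0$, $w_{11}=w_{22}=1$ and $w_{12}=\rho$. The steps follow a grid that contains $q_0$, $|p|$ and the atoms of $\tilde\mu$. By (F3) and Gaussian concentration, it is enough to bound the limit of the right side of \eqref{eq:guerra} by $2\cP(\tilde\mu,h)-c+O(\delta)$, with $c>0$ independent of $\tilde\mu$ near $\mu$.

\emph{Case 1: $\rho=1$ and $-q_0\le p<q_0$.} The first step has exponent $0$. It leads to the matrix with diagonal $q_0$ and off-diagonal entry $p$. The later steps raise only the diagonal, with exponents $\tilde m$. The first two terms of \eqref{eq:guerra} tend to $2\cP(\tilde\mu,h)$.

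Take $\psi_i=-\sigma^1_i\sigma^2_i$. For $\tilde\mu$ near $\mu$, the limit of $N^{-1}\sum_i\nu(\psi_i\,|\,f_i)$ is close to $-\Theta(p)$. So for small $\delta$ we may take $\eps=(\Theta(p)-p)/2$, which is positive by Lemma~\ref{lem:scalar}(d).

\emph{Case 2: either $\rho<1$ and $p>q_0$, or $\rho=1$, $h>0$ and $p<-q_0$.} Take $\psi_i=0$ and $\eps=0$, and let $\varsigma$ be the sign of $p$. At grid point $q$, the scheme has diagonal $q$ and off-diagonal entry $\varsigma\min(q,|p|)$. The exponent is $\zeta=\tilde m/(1+\rho)$ before $|p|$ and $\tilde m$ afterwards. The second term of \eqref{eq:guerra} is then $-\beta^2\int_0^1q\,\tilde m\,dq$.

Let $\Phi^\oplus(q,x)=\tilde\Phi(q,x_1)+\tilde\Phi(q,x_2)$. Let $S$ be the $2\times2$ matrix with diagonal $1$ and off-diagonal entry $\rho\varsigma$. By the Cole--Hopf formula, $F_0=F(0,\cdot)$, where
\[
\partial_qF+\frac{\beta^2}2\big(\operatorname{tr}S\nabla^2F+\zeta\,\nabla F\cdot S\nabla F\big)=0\ \text{ on }[0,|p|],\qquad F(|p|,\cdot)=\Phi^\oplus(|p|,\cdot).
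\]
The partial derivatives of $F$ in $x$ are bounded by $1$. With $\tilde u_a=\tilde u(q,x_a)$,
\[
\zeta\,\nabla\Phi^\oplus\cdot S\nabla\Phi^\oplus=\tilde m\,(\tilde u_1^2+\tilde u_2^2)-\rho\zeta\,(\tilde u_1-\varsigma\tilde u_2)^2 .
\]
So $G=\Phi^\oplus-F$ vanishes at $q=|p|$ and solves
\[
\partial_qG+\frac{\beta^2}2\Big(\operatorname{tr}S\nabla^2G+\zeta\,\nabla(\Phi^\oplus+F)\cdot S\nabla G+\rho\zeta\,(\tilde u_1-\varsigma\tilde u_2)^2\Big)=0 .
\]
By the Feynman--Kac formula, $G(0,x)=\E\tilde\Xi$, where
\[
\tilde\Xi=\frac{\beta^2\rho}{2(1+\rho)}\int_0^{|p|}\tilde m(q)\big(\tilde u(q,L^1_q)-\varsigma\tilde u(q,L^2_q)\big)^2dq .
\]
Here $L_0=x$ and $dL=\beta S^{1/2}(dB+e\,dq)$, with $e=\frac\beta2\zeta S^{1/2}\nabla(\Phi^\oplus+F)$. Note that $|e|^2\le2\beta^2$.

Let $\E_0$ refer to the same process without drift. By Girsanov's theorem and the Cauchy--Schwarz inequality,
\[
G(0,x)\ge e^{-2\beta^2}\big(\E_0\,\tilde\Xi^{1/2}\big)^2 .
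\]
As $\tilde\mu\to\mu$, the functional $\tilde\Xi$ converges uniformly to the corresponding functional $\Xi$ for $\mu$. We have $m>0$ on $(q_0,|p|)$, and $u$ is odd and strictly increasing in $x$. So $\E_0\,\Xi^{1/2}>0$ unless $L^1=\varsigma L^2$ on that interval almost surely.

Take $x=hX^0\one$. If $\rho<1$, then $L^1-\varsigma L^2$ is a non-degenerate Brownian motion. If $\rho=1$ and $\varsigma=-1$, it equals $2hX^0$, which is non-zero with positive probability. In both cases $\E\,G(0,hX^0\one)\ge c>0$ for all $\tilde\mu$ near $\mu$. This is the required gain. \qed

\end{document}
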